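# Exact limits of basal ganglia control of seizure onset in linearized neural field theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basal ganglia (BG) can suppress generalized seizures, but this effect has been modeled one circuit at a time. Here its limits are found for all BG circuits at once, in the spatially uniform, linearized corticothalamic (CT) model. The cortex and thalamus are assumed stable in isolation, and brain states differ only in their CT loop gain. The BG act on the thalamus with latency at least $\tau$, where $\tau$ is positive and does not exceed the CT loop delay. One circuit can stabilize a compact set of states if and only if a conformal radius of the set is below an explicit spectral constant. This constant is $\Lambda_0$ for BG that are stable in isolation, and $\Lambda_1$ for unrestricted BG. For intervals of states the sharp limits on length are $4\Lambda_0$ and $4\Lambda_1$. BG architectures form a strict hierarchy. Inhibition alone can stabilize any single state, but cannot approach $4\Lambda_0$ on intervals with a given midpoint. Feedforward pathways of both signs approach $4\Lambda_0$, and only intrinsically unstable BG approach the larger limit $4\Lambda_1$. Tolerance to increased BG gain, which models dopamine depletion, vanishes at either limit. For BG that are stable in isolation, suppression of power below $1/(2\tau)$ forces amplification between $1/(2\tau)$ and $3/(2\tau)$, or much greater amplification at higher frequencies. For $\tau=45$ ms the middle band is 11–33 Hz.

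## 1. Introduction

Generalized epilepsies and Parkinson's disease (PD) both involve abnormal rhythms in loops through the thalamus. Manipulating the basal ganglia (BG) can suppress seizures (Deransart et al., 1998). The same nuclei contain a pacemaker circuit (Plenz and Kitai, 1999) and show dopamine-dependent activity near 20 Hz in PD (Brown et al., 2001).

In neural field theory, seizure onset is a loss of stability of a corticothalamic (CT) steady state. Strongly negative CT feedback leads to absence seizures, and strongly positive feedback to tonic-clonic seizures (Robinson et al., 2002; Breakspear et al., 2006). Van Albada and Robinson (2009) and Chen et al. (2014) added detailed BG circuits to this model. Müller et al. (2017) replaced these by one inhibitory population and treated PD and epilepsy together. In their corticothalamic-basal ganglia (CTBG) model, a stronger BG loop moves the state away from the tonic-clonic boundary and toward the absence boundary.

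These studies leave open how far apart any BG could push the two boundaries. They also leave open what the reduction to one population loses, and whether seizure protection has an unavoidable cost.

The closest mathematical work is in control theory. Tannenbaum (1980) and Khargonekar and Tannenbaum (1985) found optimal gain margins by conformal mapping. Foias et al. (1986) solved sensitivity minimization with a delay. For intervals and unrestricted circuits, our criterion is a combination of these two methods. Blondel et al. (1994) applied omitted-value theorems to simultaneous stabilization, and Dmitrishin et al. (2018) found the bounds 4 and 16 for delayed feedback control of maps.

For stable controllers, Ganesh and Pearson (1986) interpolated the logarithm of the sensitivity. Gumussoy and Özbay (2009) and Wakaiki (2014) extended interpolation methods to classes of delay systems. We also take logarithms, but a loop latency imposes a continuum of constraints. Stabilization by distributed delays has been studied for first-order equations (Bernard and Crauste, 2015). To our knowledge, the exact limit for stable circuits, the criterion for arbitrary compact sets, and the hierarchy of architectures proved below are new.

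The aim of this paper is to determine which sets of brain states some BG can stabilize, and what such BG must be like. We consider linear stability of the spatially uniform mode, for states that differ only in CT loop gain. The cortex and thalamus are each stable in isolation. The BG latency is at least $\tau$, where $0<\tau\le t_0$ and $t_0$ is the CT loop delay. No restriction is placed on the number of BG populations or on their internal wiring.

Sec. 2 sets out the model, and Sec. 3 derives two constants that express the effect of latency. Sec. 4 proves the stabilization criterion and the hierarchy, then derives three consequences related to PD. Sec. 5 summarizes the results and their limitations.

## 2. Neural Field Theory

In this section the CT part of the model of Müller et al. (2017) is coupled to an arbitrary BG network.

### 2.1. Corticothalamic model

The subscripts $E$, $I$, $R$, $S$, and $N$ denote excitatory cortex, inhibitory cortex, the reticular nucleus, the relay nuclei, and external input. Uniform perturbations $\phi_a e^{st}$ of a steady state satisfy

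$$
\begin{aligned}
p\,\phi_E&=G_{ES}e^{-s\tau_{ES}}\phi_S,\\
\phi_R&=L\,[G_{RE}e^{-s\tau_{SE}}\phi_E+G_{RS}\phi_S],\\
\phi_S&=L\,[G_{SE}e^{-s\tau_{SE}}\phi_E+G_{SR}\phi_R+B_E\phi_E+B_S\phi_S+G_{SN}\phi_N],
\end{aligned}\tag{1}
$$

where

$$
L=\frac{1}{(1+s/\alpha)(1+s/\beta)},\qquad p=(1+s/\gamma)^2(L^{-1}-G_{EI})-G_{EE}.
$$

Here $G_{ab}$ is the gain from $b$ to $a$, with $G_{ES}>0$. The functions $B_E(s)$ and $B_S(s)$ describe transmission through the BG. Loop gains are written $G_{ESE}=G_{ES}G_{SE}$ and so on, and $t_0=\tau_{ES}+\tau_{SE}$.

Let $\mathbb H=\{\operatorname{Re}s\ge0\}$ and $T=1-G_{SRS}L^2$. We assume throughout that $p$ and $T$ have no zeros in $\mathbb H$, so that the isolated cortex and thalamus are stable.

### 2.2. Brain states

Fix real $G_1,G_2$ and $\eta\in[0,1]$. The *state* $g$ has

$$G_{ESE}=G_1+(1-\eta)g,\qquad G_{ESRE}=G_2+\eta g .$$

Thus $g$ moves the system along the $y$ axis of the stability zone of Robinson et al. (2002). For $\eta=0$ this is an exact family of steady states of the nonlinear model: the connection strength $\nu_{SE}$ is varied while the tonic drive holds all firing rates fixed.

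Eliminating $\phi_E$ and $\phi_R$ gives $(F_g+K)\phi_S=LG_{SN}\phi_N$, where

$$
F_g=T\,[1-e^{-st_0}(m_*+gm)],\qquad K=-L\,[B_S+G_{ES}e^{-s\tau_{ES}}B_E/p],\tag{2}
$$

$$
m=\frac{(1-\eta+\eta L)L}{pT},\qquad m_*=\frac{(G_1+G_2L)L}{pT}.
$$

The rational function $m$ vanishes at infinity and has no zeros or poles in $\mathbb H$. Under white noise input, a stable state has the cortical power spectrum

$$
P_g(\omega)=P_N\left|\frac{L}{p\,(F_g+K)}\right|^2_{s=i\omega},\qquad P_N=|G_{ES}G_{SN}\phi_N|^2.\tag{3}
$$

### 2.3. BG circuits

Fix $\tau$ with $0<\tau\le t_0$. A *circuit* is any finite network of populations that receives input from $E$ and $S$ and projects to $S$. Each population has a filter of the same form as $L$, with its own rate constants. Gains and axonal delays are arbitrary, except that every loop from $S$ through the BG back to $S$ has total axonal delay at least $\tau$.

Let $J(s)$ be the matrix of transfer functions between BG populations, and let $\Delta=\det(1-J)$. A circuit is *quiescent* if $\Delta$ has no zeros in $\mathbb H$, so that it is stable in isolation. It is *inhibitory* if it is quiescent and the impulse responses of $B_E$ and $B_S$ are nonpositive. This sign condition describes a pure indirect pathway, and is satisfied by the single population of Müller et al. (2017).

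### 2.4. Stability analysis

Let $\mathcal A$ be the algebra of functions that are continuous on $\mathbb H\cup\{\infty\}$, holomorphic inside, and real on the real axis. It carries the supremum norm. Let $\mathcal A_0$ consist of those that vanish at infinity. We write

$$f\equiv f'\quad\text{if}\quad e^{s\tau}(f-f')\in\mathcal A_0 .$$

For $f,f'\in\mathcal A$ this is only a condition as $|s|\to\infty$. Unless stated otherwise, "zero-free" means without zeros in $\mathbb H$.

We have $\Delta\in1+\mathcal A_0$. Expanding the cofactors of $1-J$ over paths gives $K=e^{-s\tau}n/\Delta$ with $n\in\mathcal A_0$. Up to zero-free factors, the characteristic function of the CTBG system is

$$
\chi_g=\Delta F_g+e^{-s\tau}n=T\,(\Gamma-ge^{-st_0}m\Delta),\tag{4}
$$

where $\Gamma=\Delta(1-e^{-st_0}m_*)+e^{-s\tau}n/T$. Since $\tau\le t_0$, we have $\Gamma\equiv\Delta$.

Call any pair $(\Delta,\Gamma)$ with $\Delta\in1+\mathcal A_0$ and $\Gamma\equiv\Delta$ *admissible*. Every such pair corresponds to some $n\in\mathcal A_0$.

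A circuit or pair *protects* a set $Y$ if $\chi_g$ is zero-free for every $g\in Y$. Complex $g$ are allowed because they encode bounds on spectral peaks (Sec. 4.2).

### 2.5. Realization by neural populations

**Lemma 1.** *If an admissible pair protects a compact set $Y$, then so does a circuit. Each of its populations can be purely excitatory or purely inhibitory, with one prescribed filter $L_B$. If $\Delta=1$, the circuit can be feedforward.*

*Proof.* Take an input population driven by $S$ with delay $\tau$, and an inhibitory output population. Join them by separate chains of $1,2,\dots$ populations. Add further chains from the input population back to itself. The sign of each chain is set by choosing the type of one member. This realizes

$$
\Delta=1+L_B^2\,q_1(L_B),\qquad n=LL_B^3\,q_2(L_B)\tag{5}
$$

for arbitrary real polynomials $q_1,q_2$. The circuit is feedforward when $q_1=0$.

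The function $L_B$ is injective on $\mathbb H\cup\{\infty\}$, because $L_B(s)=L_B(s')$ forces $s=s'$ or $s+s'=-\alpha_B-\beta_B$. By Mergelyan's theorem, real polynomials in $L_B$ are dense in $\mathcal A$.

For $f\in\mathcal A_0$ and fixed $k$, we have $f(1+\epsilon s)^{-k}\to f$ uniformly as $\epsilon\to0$. Hence $L_B^2\mathcal A$ and $LL_B^3\mathcal A$ are dense in $\mathcal A_0$. So Eq. (5) approximates any $(\Delta,n)$ uniformly. Finally, $\chi_g$ is bounded away from zero on the compact set $(\mathbb H\cup\{\infty\})\times Y$, so close approximations also protect $Y$. ∎

If $\tau\ge\tau_{ES}$, the same proof works with input from the cortex alone.

## 3. Latency and the reduced problem

### 3.1. Spectral averages

A *window* is a complex function $u\in L^2(0,\tau)$ of norm one, extended by zero. With $\hat u$ its Laplace transform, define

$$\langle f\rangle_u=\frac1{2\pi}\int_{\mathbb R}f(i\omega)\,|\hat u(i\omega)|^2\,d\omega .$$

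The same notation is used for functions of $\omega$. If $f\equiv0$, then $f\hat u$ is the transform of a function supported in $[\tau,\infty)$, which is orthogonal to $u$. Therefore

$$f\equiv\kappa\ \text{(constant)}\quad\Longrightarrow\quad\langle f\rangle_u=\kappa.\tag{6}$$

The zero-free functions $X\equiv1$ are exactly those of the form $\exp(e^{-s\tau}c)$ with $c\in\mathcal A_0$. Hence

$$X\equiv1\ \text{zero-free}\quad\Longrightarrow\quad\langle\log|X|\rangle_u=0.\tag{7}$$

The next lemma gives a converse. It uses the duality that underlies Krein's extension theorem for positive definite functions.

**Lemma 2.** *Let $a(\omega)$ be real, even, and continuous, with $\liminf_{\omega\to\infty}a>0$. There is a zero-free $X\equiv1$ with $\log|X(i\omega)|<a(\omega)$ for all $\omega$ if and only if $\langle a\rangle_u>0$ for every window $u$.*

*Proof.* Necessity follows from Eq. (7).

Suppose that no such $X$ exists. In the space of real even continuous functions vanishing at infinity, the set $\mathcal U=\{f:f<a\}$ is nonempty, open, and convex. It is disjoint from the subspace $\{\operatorname{Re}[e^{-i\omega\tau}c(i\omega)]:c\in\mathcal A_0\}$. By the Hahn–Banach theorem, some finite even measure $\mu$ annihilates this subspace and is negative on $\mathcal U$.

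Subtracting a nonnegative function preserves $\mathcal U$, so $\mu\ge0$. Normalize its mass to one. Approximating $a$ from below by members of $\mathcal U$ gives $\int a\,d\mu\le0$.

Let $c$ range over transforms of real test functions on $(0,\infty)$. This shows that $\int\cos(\omega t)\,d\mu=0$ for $|t|\ge\tau$. A continuous positive definite function that vanishes for $|t|\ge\tau$ is the autocorrelation of a function in $L^2(0,\tau)$ (Boas and Kac, 1945). Thus $d\mu=|\hat u|^2d\omega/2\pi$ for some window $u$, and $\langle a\rangle_u\le0$. ∎

### 3.2. Two limiting constants

Let $\check m(t)$ be the impulse response of $m$, and let $(\mathcal Vu)(t)=\int_0^t\check m(t-t')u(t')\,dt'$ on $L^2(0,\tau)$. Define

$$
\log\Lambda_0=\min_u\Big\langle\log\frac1{|m|}\Big\rangle_u,\qquad \frac1{\Lambda_1}=\max_u\|\mathcal Vu\|,\tag{8}
$$

where $u$ ranges over windows. Both constants are finite and positive, and depend only on $m$ and $\tau$.

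The maximum is attained at a window $u_1$ because $\mathcal V$ is compact. For the minimum, take a weakly convergent minimizing sequence. Its transforms converge pointwise and are bounded by $\sqrt\tau$ on the imaginary axis. No spectral mass escapes, since $\log(1/|m|)\to\infty$. The limit $u_0$ is therefore a window, and it is a minimizer by Fatou's lemma.

**Lemma 3.** *Let $r>0$. There is an $X\equiv1$ with $\|rmX\|<1$ if and only if $r<\Lambda_1$. There is a zero-free such $X$ if and only if $r<\Lambda_0$.*

*Proof.* The second statement is Lemma 2 with $a=-\log|rm|$.

For the first, $r\mathcal V$ is the compression to $L^2(0,\tau)$ of multiplication by $rmX$. This gives necessity.

Conversely, the theorem of Sarason (1967) gives a bounded holomorphic $q$ on $\operatorname{Re}s>0$ with $\|m-e^{-s\tau}q\|=\|\mathcal V\|$. Averaging with its reflection makes $q$ real on the real axis. Put $q_\epsilon(s)=e^{-\epsilon\tau}q(s+\epsilon)$ and $h_\epsilon=(1+\epsilon s)^{-k}$, where $k$ exceeds the relative degree of $m$. Then $X=1-e^{-s\tau}h_\epsilon q_\epsilon/m\equiv1$, and

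$$mX=h_\epsilon(m-e^{-s\tau}q_\epsilon)+(1-h_\epsilon)m .$$

Hence $\|mX\|\le\|\mathcal V\|+\|m-m(\cdot+\epsilon)\|+\|(1-h_\epsilon)m\|$. The last two terms tend to zero with $\epsilon$. ∎

## 4. General CTBG system

In this section the stabilization problem is reduced to Lemma 3. The assumptions of Sec. 2 apply throughout.

### 4.1. Stabilizable sets of states

Let $Y\subset\mathbb C$ be nonempty, compact, and symmetric under conjugation. Let $\Omega$ be the component containing $\infty$ of its complement in the Riemann sphere, and let $\mathbb D$ be the unit disc.

If $Y$ has at least three points, let $\Psi_1:\mathbb D\to\Omega$ be the universal covering. If $Y$ has at least two points, let $\Psi_0:\mathbb D\setminus\{0\}\to\Omega\setminus\{\infty\}$ be the covering associated with a simple loop around $\infty$. This is the Hurwitz covering (Minda, 2016), and it has a simple pole at $0$. Each map is made unique by the normalization

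$$\Psi_j(\zeta)=\frac{r_j(Y)}{\zeta}+O(1),\qquad r_j(Y)>0 .$$

By uniqueness, both maps commute with conjugation. Set $r_j(Y)=0$ when $Y$ has too few points.

**Theorem 1.**

*(a) Some quiescent circuit protects $Y$ if and only if $r_0(Y)<\Lambda_0$. A feedforward circuit then suffices.*

*(b) Some circuit protects $Y$ if and only if $r_1(Y)<\Lambda_1$.*

*Proof.* Take $j=0$ in case (a) and $j=1$ in case (b), and write $r=r_j(Y)$.

*Necessity.* We may assume $r>0$. By Eq. (4), $\Gamma$ and $\Delta$ have no common zero in $\mathbb H$. Thus

$$w=\frac{\Gamma}{e^{-st_0}m\Delta}\tag{9}$$

maps $\mathbb H\cup\{\infty\}$ continuously into the sphere. It omits $Y$ and has $w(\infty)=\infty$, so its values lie in $\Omega$. In case (a) it is finite on $\mathbb H$.

Since $\mathbb H$ is simply connected, $w=\Psi_j(\zeta)$ for a continuous $\zeta$ that is holomorphic inside. Choose the lift that agrees, for large $|s|$, with the local inverse of $\Psi_j$ at $0$. Then $\zeta\in\mathcal A_0$, and $\|\zeta\|<1$ by compactness. In case (a), $\zeta$ is zero-free.

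For large $|s|$ we have $\zeta=(r/w)[1+O(1/w)]$. Define $b$ and $X$ by

$$b=e^{st_0}\zeta=rmX.\tag{10}$$

Then $X=(\Delta/\Gamma)[1+O(e^{-st_0}m)]$ for large $|s|$. Since $\Gamma\equiv\Delta$ and $\tau\le t_0$, it follows that $X\equiv1$. On the imaginary axis $|b|=|\zeta|$, so $\|b\|<1$. Lemma 3 gives $r<\Lambda_j$.

*Sufficiency.* If $r>0$, put $\Psi=\Psi_j$. Otherwise replace $r$ by any number in $(0,\Lambda_j)$. Then put $\Psi=g_0+r/\zeta$ if $Y=\{g_0\}$, or $\Psi=g_0+z\coth(z\zeta/r)$ if $Y=\{g_0\pm z\}$. In every case $\Psi$ omits $Y$ and equals $r/\zeta+O(1)$. In case (a) it has no other pole.

Take $X$ from Lemma 3, zero-free in case (a). In case (b), a small perturbation makes $e^{s\tau}(X-1)$ rational. Define

$$M=e^{-st_0}m\,\Psi(e^{-st_0}rmX).$$

For large $|s|$ we have $M=1/X+O(e^{-st_0}m)$, so $e^{s\tau}(M-1)\to0$.

In case (a), $M$ has no poles in $\mathbb H$, and we set $\Delta=1$. In case (b), $M$ is meromorphic near $\mathbb H$ and has finitely many poles $s_k$ in it. We then set $\Delta=\prod_k(s-s_k)/(s+1)$, counting multiplicities.

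The pair $(\Delta,\Gamma)=(\Delta,\Delta M)$ is admissible, and

$$\Gamma-ge^{-st_0}m\Delta=\Delta e^{-st_0}m\,[\Psi(e^{-st_0}rmX)-g].$$

For $g\in Y$ this is nonzero away from the $s_k$. At $s_k$ it equals $\Gamma(s_k)\ne0$. Lemma 1 completes the proof. ∎

### 4.2. Seizure-free ranges and spectral peaks

**Corollary 1.** *Take $j=0$ for quiescent circuits and $j=1$ for unrestricted circuits.*

*(i) A closed interval of length $W$ can be protected if and only if $W<4\Lambda_j$.*

*(ii) For any one circuit, the set of stable real states has total length at most $4\Lambda_j$, however many components it has.*

*(iii) Any two real states $g,g'$ can be protected together. A quiescent circuit can do this if and only if $|g-g'|<16\Lambda_0$.*

*(iv) Let $\eta=0$, let $Y\subset\mathbb R$ be compact, and let $Y_\epsilon$ be its closed complex $\epsilon$-neighborhood. A circuit can protect $Y$ with $P_g(\omega)<P_N/\epsilon^2$ for all $g\in Y$ and all $\omega$ if and only if $r_j(Y_\epsilon)<\Lambda_j$. For a single state, the infimum of the attainable peak power is $P_N/\Lambda_j^2$.*

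*Proof.* (i) For an interval with midpoint $g_0$, both coverings are

$$\Psi(\zeta)=g_0+r(\zeta+1/\zeta),\qquad r=W/4.\tag{11}$$

(ii) We use the function of Pommerenke (1960). Let $Y\subset\mathbb R$ be a compact set of stable states with measure $|Y|>0$. Off $Y$ we have $|\operatorname{Im}\int_Y(w-g)^{-1}dg|<\pi$. Hence $\tanh[\frac14\int_Y(w-g)^{-1}dg]$ maps $\Omega$ into $\mathbb D$. Composing with $\Psi_j$ and applying the Schwarz lemma gives $|Y|\le4r_j(Y)<4\Lambda_j$.

(iii) Here $r_1=0$. For $Y=\{0,1\}$, $\Psi_0$ is the reciprocal of the modular function $\lambda=16\zeta-128\zeta^2+\cdots$, so $r_0=1/16$. The general case follows by scaling.

(iv) Equations (3), (4), and (9) give $P_g=P_N/|w-g|^2$ and $\chi_{g+z}=\chi_g[1-z/(w-g)]$. For a stable state, $1/(w-g)\in\mathcal A_0$. By the maximum principle, the stated requirement is equivalent to protecting $Y_\epsilon$. A disc of radius $\epsilon$ has $r_j=\epsilon$. ∎

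### 4.3. Purely inhibitory BG

Added inhibition can promote the absence instability in the model of Müller et al. (2017). The next result shows that the sign of the pathway does not force this.

**Theorem 2.** *Every real state $g$, however unstable, can be stabilized by an inhibitory circuit. It suffices to use finitely many parallel copies of one inhibitory population, driven by $S$ and differing only in gain and axonal delay.*

*Proof.* Let $\mathcal W_0$ consist of the Laplace transforms of real kernels in $L^1(0,\infty)$, and let $\mathcal W=\mathbb R+\mathcal W_0$. Call an element *positive* if its constant and its kernel are nonnegative. Sums, products, and exponentials of positive elements are positive.

By Theorem 1(a) and Eq. (5), there is $q\in\mathcal W_0$ such that

$$M_0=F_g+e^{-s\tau}LL_B\,q$$

is zero-free. By the Paley–Wiener theorem, zero-free elements of $1+\mathcal W_0$ are invertible in the Banach algebra $\mathcal W$. The shifts $M_0(s+\sigma)$, $0\le\sigma\le\infty$, join $M_0$ to $1$ through invertible elements. Hence $M_0=e^c$ with $c\in\mathcal W_0$.

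Write $c=c_+-c_-$ with $c_\pm\in\mathcal W_0$ positive. Let $q_+$ have as its kernel the absolute value of the kernel of $q$. Put

$$f=e^{-s\tau}LL_B\,q_+e^{c_-},\qquad M=M_0e^{f}.$$

Then $f$ is positive and $M$ is zero-free. Since $M_0e^{c_-}=e^{c_+}$,

$$M=F_g+e^{-s\tau}LL_B\Big[q+q_+e^{c_+}\sum_{k\ge0}\frac{f^k}{(k+1)!}\Big].$$

The bracket is $q+q_+$ plus a positive element of $\mathcal W_0$, so its kernel is nonnegative and integrable.

Truncate this kernel, divide its support into short intervals, and move the mass of each interval to one endpoint. Translation is continuous in $L^1$, so after multiplication by $LL_B$ the error is uniformly small. Thus $F_g+LL_B\sum_k\kappa_ke^{-s\tau_k}$ is zero-free for some finite collection of $\kappa_k\ge0$ and $\tau_k\ge\tau$. By Eq. (2), this is the required circuit. ∎

### 4.4. Hierarchy of BG architectures

Let $W_{\rm inh}(g_0)$ be the supremum of the lengths of intervals with midpoint $g_0$ that inhibitory circuits can protect.

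**Theorem 3.** *For every real $g_0$,*

$$0<W_{\rm inh}(g_0)<4\Lambda_0<4\Lambda_1<\infty.$$

The proof rests on the form of the limit of nearly optimal quiescent circuits.

**Lemma 4.** *Let $b_k=r^{(k)}mX_k$, where $X_k\equiv1$ is zero-free, $\|b_k\|<1$, and $r^{(k)}\to\Lambda_0$. A subsequence converges locally uniformly on $\operatorname{Re}s>0$ to a function $b$ without zeros. Moreover $|b|\le1$, the function $e^{s\tau}(b-\Lambda_0m)$ is bounded, and*

$$
U(\sigma,\omega):=-\log|b(\sigma+i\omega)|=\kappa\sigma+\sum_l\frac{\kappa_l\,\sigma}{\sigma^2+(\omega-\omega_l)^2}.\tag{12}
$$

*Here $\kappa,\kappa_l\ge0$, and the $i\omega_l$ are the zeros of $\hat u_0$ on the imaginary axis.*

*Proof.* The maximum principle gives $|e^{s\tau}(b_k-r^{(k)}m)|\le1+\Lambda_0\|m\|$. Montel's theorem gives a limit $b$ with the same bound. Since $m$ decays algebraically, $b(\sigma)\sim\Lambda_0m(\sigma)$ as $\sigma\to\infty$. So $b$ is not identically zero, and by Hurwitz's theorem it has no zeros.

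The positive harmonic functions $-\log|b_k|$ converge to $U$, so their Herglotz measures converge weakly. On the finite axis these measures have densities proportional to $-\log|b_k(i\omega)|$. By Eq. (7),

$$\langle-\log|b_k|\rangle_{u_0}=\log(\Lambda_0/r^{(k)})\to0 .$$

The limiting measure is therefore carried by the zeros of $\hat u_0$ and the point at infinity. This is Eq. (12). ∎

*Proof of Theorem 3.* Stability persists under small changes of $g$, so Theorem 2 gives $W_{\rm inh}(g_0)>0$. Corollary 1 gives $W_{\rm inh}(g_0)\le4\Lambda_0\le4\Lambda_1$. It remains to exclude equality.

*Suppose that $\Lambda_0=\Lambda_1$.* Take $b$ from Lemmas 3 and 4. Then $b\hat u_1$ is the transform of a function $v$ of norm at most one. On $(0,\tau)$ we have $v=\Lambda_0\mathcal Vu_1$, which already has norm one. So $v$ vanishes after time $\tau$, and $b=\hat v/\hat u_1$ is meromorphic in $\mathbb C$.

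If some $\kappa_l$ were positive, $b(\sigma+i\omega_l)$ would vanish faster than every power of $\sigma$ as $\sigma\to0$. This is impossible for a nonzero meromorphic function. Hence $|b(\sigma)|=e^{-\kappa\sigma}$, which contradicts $b(\sigma)\sim\Lambda_0m(\sigma)$.

*Suppose that $W_{\rm inh}(g_0)=4\Lambda_0$.* Take inhibitory circuits $K_k$ that protect intervals with midpoint $g_0$ and lengths $4r^{(k)}\to4\Lambda_0$. Apply Lemma 4 to the functions $b_k$ of Eq. (10). Equations (4), (9), and (11) give

$$
\frac{F_{g_0}+K_k}{T}=r^{(k)}m\Big(\frac1{b_k}+e^{-2st_0}b_k\Big).\tag{13}
$$

Fix $\sigma>0$. By Eq. (13), $K_k(\sigma)$ is bounded along the subsequence. Both contributions to $K_k(\sigma)$ in Eq. (2) are nonnegative, so $B_E(\sigma)$ and $B_S(\sigma)$ are bounded too.

A kernel of one sign satisfies $|B(\sigma+i\omega)|\le|B(\sigma)|$. Hence $|K_k(\sigma+i\omega)|\le C_\sigma|L(\sigma+i\omega)|$ with $C_\sigma$ independent of $k$. Let $k\to\infty$ and then $\omega\to\infty$ in Eq. (13). This gives $\Lambda_0m/b\to1$ along each vertical line. With $k_0$ the relative degree of $m$, it follows that

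$$U(\sigma,\omega)\sim k_0\log\omega\qquad\text{for every fixed }\sigma>0.\tag{14}$$

The entire function $\hat u_0$ has exponential type, so it has $O(x)$ zeros of modulus at most $x$. There are therefore $d>0$ and arbitrarily large $\omega$ at distance at least $d$ from every $\omega_l$. At such $\omega$, comparing the terms of Eq. (12) gives $U(d/4,\omega)\le U(d,\omega)/2$. This contradicts Eq. (14). ∎

### 4.5. Necessity of a pacemaker

A circuit that protects an interval of length at least $4\Lambda_0$ cannot be quiescent. Under one further condition, its instability must be oscillatory. Define

$$\vartheta(t)=\sum_{\text{poles }z\text{ of }m}e^{zt}-\sum_{\text{zeros }z\text{ of }m}e^{zt},$$

counting multiplicities, and let $C_u(t)=\operatorname{Re}\int u(t')\overline{u(t'+t)}\,dt'$. For $\operatorname{Re}z<0$ we have $\log(1-s/z)=\int_0^\infty(1-e^{-st})e^{zt}\,dt/t$. Hence

$$
\Big\langle\log\frac{m(0)}{|m|}\Big\rangle_u=\int_0^\infty[1-C_u(t)]\,\vartheta(t)\,\frac{dt}{t}.\tag{15}
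$$

Since $\vartheta(0)=k_0>0$, the condition in the next theorem always holds for small $\tau$.

**Theorem 4.** *Suppose that $\vartheta\ge0$ on $(0,\tau)$. Any circuit that protects a closed interval of length at least $4\Lambda_0$ has, in isolation, a growing oscillatory mode with frequency above $1/(4\tau)$.*

*Proof.* We have $C_u\le C_{|u|}$, and both vanish for $t\ge\tau$. By Eq. (15) we may therefore take $u_0\ge0$.

Let $b=rmX$ be as in Eq. (10), so that $r\ge\Lambda_0$. By Eqs (9) and (11), the zeros of $X$ are those of $\Delta$. Let $s_k=\sigma_k+i\omega_k$ be the finitely many with $\sigma_k>0$, counted with multiplicity. Put

$$
c(s)=\sum_k\int_0^\tau\frac{e^{s_kt}-e^{-\bar s_kt}}{t}\,e^{-st}dt,\qquad \Pi=e^{c}\prod_k\frac{s-s_k}{s+\bar s_k}.
$$

For large $\operatorname{Re}s$, $-\log\Pi$ is the same sum of integrals taken over $(\tau,\infty)$. So $e^{s\tau}(\Pi-1)$ is bounded on $\mathbb H$. It tends to zero along the imaginary axis, and its Poisson representation then gives $\Pi\equiv1$.

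Thus $X/\Pi\equiv1$, and this function has no zeros with $\operatorname{Re}s>0$. Apply Eq. (7) to its shifts by $\epsilon>0$. Their logarithmic moduli are uniformly bounded above, so Fatou's lemma gives $\langle\log|X/\Pi|\rangle_{u_0}\ge0$. Since $|rmX|<1$,

$$
\log\frac r{\Lambda_0}<-\langle\operatorname{Re}c\rangle_{u_0}=-2\sum_k\int_0^\tau\sinh(\sigma_kt)\cos(\omega_kt)\,C_{u_0}(t)\,\frac{dt}t .
$$

The left side is nonnegative and $C_{u_0}\ge0$. Hence some $|\omega_k|$ exceeds $\pi/(2\tau)$. ∎

Equation (15) also gives simple estimates. As an illustration, take $\eta=0$ and $G_{EE}=G_{EI}=G_{SRS}=0$. Then $m=L^2(1+s/\gamma)^{-2}$ and $\vartheta>0$. A constant window has $1-C_u(t)\le t/\tau$, so

$$\Lambda_0\le\exp\Big[\frac2\tau\Big(\frac1\alpha+\frac1\beta+\frac1\gamma\Big)\Big].$$

Müller et al. (2017) use $\alpha=45$, $\beta=180$, and $\gamma=116\ \mathrm s^{-1}$. With these rates, $4\Lambda_0<21$ for $\tau=45$ ms and $4\Lambda_0<10$ for $\tau=80$ ms.

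### 4.6. Sensitivity to dopamine depletion

Müller et al. (2017) represent dopamine depletion by larger BG input gains. We consider multiplying both input gains by a common factor, with the CT gains fixed.

**Theorem 5.** *Take $j$ as in Corollary 1, and fix a real $g_0$ and $\delta>0$. There is $\epsilon>0$ with the following property. If a circuit protects an interval with midpoint $g_0$ and length above $4\Lambda_j-\epsilon$, then $g_0$ loses stability when the BG input gains are multiplied by some $d\in(1,1+\delta]$.*

*Proof.* Suppose that a circuit protects an interval of length $4r$ with midpoint $g_0$, and that $g_0$ is stable for all $d\in[1,1+\delta]$. We bound $r$ away from $\Lambda_j$.

Put $Z=\Delta F_{g_0}/\chi_{g_0}$, so that $Z\equiv1$. After scaling by $d$, the characteristic function is $\chi_{g_0}[d-(d-1)Z]$. Hence $Z$ omits $[1/\delta',\infty)$, where $\delta'=\delta/(1+\delta)$.

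The principal cube root $\Theta=(1-\delta'Z)^{1/3}$ satisfies $\Theta\equiv(1-\delta')^{1/3}$ and $|\Theta|\le2\operatorname{Re}\Theta$. By Eq. (6), $\langle|\Theta|\rangle_u\le2$ for every window.

For $u=\tau^{-1/2}e^{i\omega_*t}$, we have $|\hat u|^2\ge4\tau/\pi^2$ on $\mathcal I=[\omega_*-\pi/\tau,\ \omega_*+\pi/\tau]$. So the mean of $|\Theta|$ over $\mathcal I$ is less than 5. On at least half of $\mathcal I$, therefore, $|\Theta|\le10$ and $|Z|\le1001/\delta'$.

By Eqs (9)–(11), on the imaginary axis

$$|b|\le\frac{2r}{|w-g_0|}\le2\Lambda_1\left|\frac{mT}{F_{g_0}}\right||Z| .$$

Since $mT/F_{g_0}\to0$, we can fix $\omega_*$, independently of the circuit, so that $|b|\le1/2$ on at least half of $\mathcal I$.

The zeros of $\hat u_j$ are isolated. So every subset of $\mathcal I$ with at least half its length has weight at least some fixed $\kappa>0$ in $\langle\cdot\rangle_{u_j}$. For $j=0$ and $j=1$, respectively, we obtain

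$$
\log\frac r{\Lambda_0}=\langle\log|b|\rangle_{u_0}\le-\kappa\log2,\qquad
\Big(\frac r{\Lambda_1}\Big)^2\le\langle|b|^2\rangle_{u_1}\le1-\frac{3\kappa}4 .
$$

Both bounds are independent of the circuit. ∎

### 4.7. Power spectra and the beta band

Let $P_*=P_N|L/(pT)|^2$ be the spectrum with CT and BG feedback removed. Part (a) below is a windowed form of Bode's sensitivity integral; see Freudenberg and Looze (1987) for related tradeoffs with delays. Part (b) shows that it is the only obstruction.

**Theorem 6.** *Let $g$ be real.*

*(a) If a quiescent circuit stabilizes $g$, then $\langle\log(P_g/P_*)\rangle_u=0$ for every window.*

*(b) Let $\bar P>0$ be even and continuous, with $\liminf_{\omega\to\infty}\bar P/P_*>1$. Some quiescent circuit stabilizes $g$ with $P_g<\bar P$ everywhere if and only if $\langle\log(\bar P/P_*)\rangle_u>0$ for every window.*

*(c) Compare two stable configurations with the same $P_*$, each with quiescent or absent BG. Suppose that the second has at least $a_1$ dB less power at all frequencies below $1/(2\tau)$. Suppose also that its excess power is at most $a_2$ dB between $1/(2\tau)$ and $3/(2\tau)$, and at most $a_3$ dB above, where all $a_k\ge0$. Then*

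$$a_2+a_3/26\ \ge\ 2a_1.\tag{16}$$

*Proof.* We have $P_g/P_*=|X|^2$, where $X=T/(F_g+K)\equiv1$ is zero-free. So (a) is Eq. (7).

Every zero-free $X\equiv1$ arises from the admissible pair $\Delta=1$, $\Gamma=1/X+ge^{-st_0}m$. Hence (b) follows from Lemma 2 and the uniform approximation in Lemma 1. The condition at infinity ensures that the strict inequality survives this approximation.

For (c), take $u=\sqrt{2/\tau}\,\sin(\pi t/\tau)$. In the variable $x=\omega\tau/2\pi$, its weight is

$$\frac8{\pi^2}\,\frac{\cos^2\pi x}{(1-4x^2)^2}\,dx .$$

For $|x|\le1/2$, the product formula for the cosine gives $\cos(\pi x)/(1-4x^2)\ge1-x^2$. This band therefore has weight at least $(8/\pi^2)(5/6)>2/3$, leaving less than $1/3$ for the middle band.

For $|x|\ge3/2$ we have $4x^2-1\ge32x^2/9$, so the upper band has weight at most $1/(8\pi^2)<1/78$. Subtracting the two identities in (a) gives $0\le-2a_1/3+a_2/3+a_3/78$. ∎

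The loop from the thalamus through the cortex and BG has an axonal delay of 45 ms in Müller et al. (2017). For this latency, the lower band is 0–11 Hz and contains both seizure rhythms. The middle band is 11–33 Hz and contains the beta rhythm. If no frequency is amplified by more than 13 dB, then suppression by 5 dB across the lower band requires amplification by at least 9.5 dB somewhere in the middle band.

## 5. Discussion

We have determined how much linear stability BG feedback can give the CT model. Under the assumptions of Sec. 2, the results are:

(i) A compact set of states can be stabilized by one circuit exactly when its radius $r_j$ is below $\Lambda_j$. The radius depends only on the states, and the constant only on the CT response and the latency.

(ii) The greatest attainable width of a stable interval is independent of its position. At this limit, any further protection on the absence side must be given up on the tonic-clonic side.

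(iii) Inhibition alone can stabilize any single state. For intervals with a given midpoint, pathways of both signs do strictly better, and intrinsically unstable BG do strictly better again. A single inhibitory population therefore cannot represent the full stabilizing ability of a general BG network.

(iv) When $\vartheta\ge0$ on $(0,\tau)$, passing the quiescent limit requires a growing oscillatory mode within the BG.

(v) Tolerance to increased BG gain tends to zero as either limit on interval length is approached.

(vi) Quiescent BG can only redistribute logarithmic power. At a latency of 45 ms, suppression across 0–11 Hz forces amplification at 11–33 Hz, or much greater amplification at higher frequencies.

Results (iv)–(vi) suggest a reason for the parallels between PD and epilepsy noted by Müller et al. (2017). Pacemaker activity, dopamine sensitivity, and enhanced beta power each arise as a cost of strong seizure control by delayed feedback. Whether real BG operate near these limits is an experimental question. The necessity proof in Theorem 1 uses only admissibility, so it also applies to time-invariant closed-loop thalamic stimulators whose transfer functions have the form in Sec. 2.4.

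The analysis is local and concerns the uniform mode, so it does not exclude seizure attractors that coexist with a stable state. It does not limit suppression achieved by lowering firing rates, which changes the CT gains themselves. Direct BG projections to the cortex and time-varying feedback are not covered. The bounds diverge as $\tau\to0$, so they give no restriction if the loop between thalamus and BG has zero delay, as in the nominal model of Müller et al. (2017). The circuits constructed here may need many populations and large gains, and the exact value of $W_{\rm inh}(g_0)$ remains open.
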